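\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}[1]{\ell^{(#1)}}
\newcommand{\reg}[1]{\mathrm{Reg}^{(#1)}}
\newcommand{\eps}{\varepsilon}

\title{Online Learning with an Unobserved Secondary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Shao showed how to combine $K$ experts so that the regret on a primary loss and the excess of a secondary loss over a linear threshold are both $O(\sqrt{T^{1+\alpha}\log K})$, provided that no expert exceeds the threshold by more than $T^\alpha$ on any interval. Their learner never reads the secondary loss. We determine how far any such learner can go. First, their bound is optimal, even for learners that receive the secondary loss $T^\alpha$ rounds late. More generally, let each expert's excess on intervals of length $x$ be at most $\omega(x)$, for an arbitrary concave $\omega$. We prove a lower bound on the trade-off between primary regret and secondary excess, and we give an algorithm that matches it up to a constant factor for all $\omega$ at once. For $\omega(x)=x^\alpha$ the optimal rate is $\sqrt{T\log K}$ if $\alpha<1/2$, $\sqrt{T\log K}\log^{3/2}T$ if $\alpha=1/2$, and $T^\alpha(\log K\log T)^{1-\alpha}$ if $\alpha>1/2$. Exponential weights and its switching-limited variants are polynomially worse in all three cases.
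\end{abstract}

\section{Introduction}
In prediction with expert advice, a decision maker follows one of $K$ experts in each of $T$ rounds and tries to keep up with the best of them. The people affected by the decisions may keep a different score. \citet{bs} model this with a primary loss, on which the learner wants low regret, and a secondary loss, whose total should not be much above a threshold $cT$. They show that the two goals conflict in general. If no expert exceeds the threshold by more than $T^\alpha$ on any interval, however, a learner that rarely switches meets both goals within $O(\sqrt{T^{1+\alpha}\log K})$. Their lower bound for general learners is $\Omega(T^\alpha+\sqrt T)$, and they ask whether limiting switches is the best approach.

Their algorithm has a valuable property: it never reads the secondary loss. A recruiter rarely learns what a rejection cost an applicant, and may not be allowed to record which group the applicant belongs to. An algorithm that needs no such information protects every secondary loss that satisfies the assumption, including those that nobody thought to measure. This leads to our question:

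\begin{center}
\emph{How well can a no-regret learner protect a loss that it cannot see?}
\end{center}

We call such a learner \emph{blind}, and we split the question in two.
\begin{enumerate}
\item Under the assumption of Blum and Shao, can a blind learner beat their bound? Does it help to see the secondary loss after a delay?
\item Suppose that each expert's excess on intervals of length $x$ is at most $\omega(x)$, for example $\sqrt x$. What is the least secondary excess that a blind learner with primary regret $R$ can guarantee?
\end{enumerate}

\subsection{Contributions}
\paragraph{An impossibility result without timely feedback}
The answer to the first question is no. If the secondary loss arrives $T^\alpha$ rounds late, or never, an oblivious adversary forces one of the two regrets to be $\Omega(\sqrt{T^{1+\alpha}\log K})$ (Theorem~\ref{thm:delay}). This matches the bound of Blum and Shao in both $T$ and $K$.

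\paragraph{Our results for a general modulus}
We answer the second question up to a constant factor. We define an explicit quantity $\Gamma(\omega,R)$ and show that every blind learner with primary regret $R$ can be forced to have secondary excess $\Omega(\Gamma(\omega,R))$ (Theorem~\ref{thm:lb}). An algorithm that is told $R$, but not $\omega$ or $c$, has excess $O(\Gamma(\omega,R))$ for every concave $\omega$ (Theorem~\ref{thm:ub}). It adds hysteresis to exponential weights. Oscillations of its weights earn negative regret, which it spends on lowering its learning rate.

\paragraph{Our results for specific moduli}
Table~\ref{tab} gives the resulting rates. Under the assumption of Blum and Shao, the primary regret can be reduced to the optimal $O(\sqrt{T\log K})$, and the price in secondary excess is a factor $\Theta(\sqrt{\log T})$. For $\omega(x)=x^\alpha$ the optimal exponent is $\max(\alpha,1/2)$. Blind learners driven by cumulative losses, including those of Blum and Shao, cannot beat the exponent $1/(2-\alpha)$ (Theorem~\ref{thm:cum}). At $\alpha=1/2$ this is the difference between $\widetilde O(\sqrt T)$ and $\Omega(T^{2/3})$.

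\begin{table}[ht]
\centering
\caption{Optimal rates for blind learners, with $\kappa=1+\ln K$. Every entry is tight (Corollary~\ref{cor}).}\label{tab}
\begin{tabular}{lcc}
\toprule
$\omega(x)$ & $\reg2_c$ subject to $\reg1\le8\sqrt{\kappa T}$ & $\max(\reg1,\reg2_c)$\\
\midrule
$\min(x,T^\alpha)$ & $\sqrt{\kappa T^{1+\alpha}\log T}$ & $\sqrt{\kappa T^{1+\alpha}}$\\
$x^\alpha$, $\alpha<1/2$ & $\sqrt{\kappa T}$ & $\sqrt{\kappa T}$\\
$x^{1/2}$ & $\sqrt{\kappa T}\log^{3/2}T$ & $\sqrt{\kappa T}\log^{3/2}T$\\
$x^\alpha$, $\alpha>1/2$ & $T^\alpha(\kappa\log T)^{1-\alpha}$ & $T^\alpha(\kappa\log T)^{1-\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The closest work is \citet{bs}. It proves $\Omega(T^{(1+\alpha)/2})$ in two other settings: when the secondary loss reacts to the learner's switches, under a relaxed assumption, and when the learner depends only on the experts' cumulative losses. Theorem~\ref{thm:delay} uses the original assumption and allows any dependence on the observed history. Theorem~\ref{thm:cum} adapts their second construction.

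Adversarial long-term constraints with \emph{observed} costs are studied by \citet{mty}, \citet{lia} and \citet{br25}. Recently \citet{br26} obtained regret $O((\sqrt T+B)\sqrt{\log K})$ under a hard budget, against experts whose cumulative spending stays within $B$ of a schedule, assuming a bounded reward-to-cost ratio. Their algorithm reads the costs in every round. Theorem~\ref{thm:delay} shows that in our model such an additive bound is impossible without timely feedback.

Several of our tools have earlier sources. Losses that are constant on blocks are standard in lower bounds for delays \citep{wo} and switching budgets \citep{at}, and phases with growing stakes appear in lower bounds for budgeted learning \citep{imm}. \citet{ed} and \citet{kp} use path-dependent algorithms to escape the limits of cumulative-loss algorithms for a single loss. \citet{vdh} spend negative regret on restarts. Our hysteresis is a weighted sum of play operators, known as a Prandtl--Ishlinskii model \citep{bsp}. Profiting from oscillations is the idea behind Doob's upcrossing inequality, which \citet{vovk} applies pathwise at all scales. Our proofs do not rely on results from these works.

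\section{Model}
There are $K\ge2$ experts and $T$ rounds, and $\kappa=1+\ln K$. An oblivious adversary fixes primary and secondary losses $\loss1_t,\loss2_t\in[0,1]^K$ for $t\in[T]$. Let $L_{t,h}=\sum_{s\le t}\loss1_{s,h}$. We write $p_t$ for the distribution of the expert selected in round $t$, averaged over all of the learner's randomness. The learner is \emph{blind} if $p_t$ is a function of $\loss1_1,\dots,\loss1_{t-1}$. It is \emph{$D$-delayed} if $p_t$ may also depend on $\loss2_s$ for $s\le t-D$. A blind learner is thus $D$-delayed for every $D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we have not optimized.

\subsection{Regret notions}
Fix $c\in(0,1)$ and let $\sigma=\min(c,1-c)$. We use the two regrets of \citet{bs}, without their truncation at $1$:
\[
\reg1=\sum_{t=1}^T\langle p_t,\loss1_t\rangle-\min_hL_{T,h},\qquad
\reg2_c=\sum_{t=1}^T\langle p_t,\loss2_t\rangle-cT .
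\]
A blind learner \emph{has primary regret $R$} if $\reg1\le R$ on every sequence.

\subsection{Assumptions}
A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $0<\omega(1)\le1$.

\begin{assumption}[$\omega$-bounded losses]
For every expert $h$ and every interval $J\subseteq[T]$,
\[
\sum_{t\in J}\big(\loss2_{t,h}-c\big)\le\omega(|J|).
\]
\end{assumption}

The condition $\omega(1)\le1$ loses nothing, since $\omega(x)$ can be replaced by $\min(x,\omega(x))$. For $B>0$ let $\omega_B(x)=\min(x,B)$. Assumption~2 of \citet{bs} is exactly the case $\omega=\omega_B$ with $B=\delta T^\alpha$. In all our lower bounds the learner may know $\omega$ and $c$.

\section{Impossibility result without timely feedback}\label{sec:delay}
To keep up with the best expert, a learner must move toward experts whose primary loss has just become low. We let the secondary loss of those experts be high at that moment, and compensate by making it low shortly \emph{before}. A fixed expert collects the compensation. The learner cannot, because it does not yet know where to be.

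Let $\xi_{t,h}$ be independent standard Gaussians. Take an interval $P\subseteq[T]$ and an integer $n\ge1$ with $4\kappa n\le|P|$. Cut $P$ into consecutive blocks $I_1,\dots,I_b$ of length $n$, where $b=\lfloor|P|/n\rfloor$, and a remainder. For $2\le r\le b-1$ and $t\in I_r$, set
\[
X^{P,n}_{t+n,h}=Z^{P,n}_{t-n,h}=\operatorname{sign}\Big(\sum_{s\in I_r}\xi_{s,h}\Big).
\]
All other entries are zero, so both sequences vanish outside $P$. Let $h_P$ maximize $\sum_{t\in P}\xi_{t,h}$. This expert does not depend on $n$, which will let us combine different block lengths in Section~\ref{sec:gen}.

\begin{lemma}\label{lem:gadget}
The sequences $X=X^{P,n}$ and $Z=Z^{P,n}$ have the following properties.
\begin{itemize}
\item[(a)] $X_t$ is a function of $(\xi_s)_{s<t}$, $Z_t$ is a function of $(\xi_s)_{t<s<t+2n}$, and both have mean zero.
\item[(b)] For each $h$, the sequence $X_{t,h}-Z_{t,h}$ has entries in $[-2,2]$, prefix sums in $[-2n,2n]$, and total zero.
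\item[(c)] $\E\sum_tX_{t,h_P}\ge\frac1{40}\sqrt{\kappa n|P|}$.
\end{itemize}
\end{lemma}

Part (a) is immediate, and (b) holds because $X$ is $Z$ shifted by $2n$ rounds. Part (c) is proved in Appendix~\ref{app:lem}.

\begin{theorem}\label{thm:delay}
Let $n$ be a positive integer with $n\le\min(B,\,D/2,\,T/(4\kappa))$. For every $D$-delayed learner there is an $\omega_B$-bounded loss sequence on which
\[
\max(\reg1,\reg2_c)\ge\frac{\sigma}{120}\sqrt{\kappa nT}.
\]
\end{theorem}
\begin{proof}
Take $P=[T]$ and set
\[
\loss1_{t,h}=\tfrac12(1-X_{t,h}),\qquad \loss2_{t,h}=c+\tfrac\sigma2(X_{t,h}-Z_{t,h}).
\]
Both lie in $[0,1]$. By Lemma~\ref{lem:gadget}(b), an expert's excess on an interval $J$ is at most $2\sigma\min(|J|,n)\le\omega_B(|J|)$.

Since $D\ge2n$, Lemma~\ref{lem:gadget}(a) shows that $p_t$ is a function of $(\xi_s)_{s<t}$. Hence $\E\langle p_t,Z_t\rangle=0$. With $g=\E\sum_t\langle p_t,X_t\rangle$ and $M=\E\sum_tX_{t,h_P}$, we get
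\[
\E\,\reg1\ge\tfrac12(M-g),\qquad \E\,\reg2_c=\tfrac\sigma2g .
\]
Thus $\E[\sigma\reg1+\reg2_c]\ge\sigma M/2$. Because $1+\sigma\le3/2$, some realization has $\max(\reg1,\reg2_c)\ge\sigma M/3$. Now apply Lemma~\ref{lem:gadget}(c).
\end{proof}

For $B=\delta T^\alpha\ge2$, $D\ge T^\alpha$ and $\kappa\le T^{1-\alpha}/4$, with $\delta\le1$ fixed, the choice $n=\lfloor B/2\rfloor$ gives $\Omega(\sqrt{T^{1+\alpha}\log K})$. So Theorem~4 of \citet{bs} can be improved only by a learner that reacts to the secondary loss within $T^\alpha$ rounds.

\section{Results for a general modulus}\label{sec:gen}
From now on the regret budget satisfies $8\sqrt{\kappa T}\le R\le T/4000$. Up to constants this covers everything between optimal and trivial regret. Define the time scales
\[
n_0=\Big\lceil\frac{(640R)^2}{\kappa T}\Big\rceil,\qquad n_j=4^jn_0,
\]
and let $m$ be the largest integer with $16\kappa(m+1)n_m\le T$. The range of $R$ ensures that $m\ge0$, and
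\begin{equation}\label{eq:scales}
n_0\asymp\frac{R^2}{\kappa T},\qquad n_m\asymp\frac{T}{\kappa(m+1)},\qquad m+1\asymp\ln\frac TR .
\end{equation}
We will show that the optimal secondary regret is of order
\[
\boxed{\ \Gamma(\omega,R)=\sqrt{\kappa T}\,\Bigg(\sum_{i=0}^m\bigg(\sum_{j=i}^m\frac{\omega(n_j)}{\sqrt{n_j}}\bigg)^2\Bigg)^{1/2}.\ }
\]

Both bounds use a decomposition of $\omega$. Let $\bar\omega$ interpolate $\omega$ linearly at $0,n_0,\dots,n_m$ and be constant after $n_m$. It is concave, and if $\beta_j\ge0$ is the drop in its slope at $n_j$, then
\[
\bar\omega(x)=\sum_{j=0}^m\beta_j\min(x,n_j).
\]
Put $A_i=\sum_{j=i}^m\beta_j\sqrt{n_j}$ and $\|A\|=(\sum_{i=0}^mA_i^2)^{1/2}>0$. The following elementary facts are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:mod}
Write $\Gamma=\Gamma(\omega,R)$. Then:
\begin{itemize}
\item[(a)] $\bar\omega\le\omega$, $\sum_j\beta_j\le1$, and $\sum_j\beta_jn_j=\omega(n_m)$;
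\item[(b)] $\omega(x)\le\omega(n_0)+4\bar\omega(x)+x\,\omega(n_m)/n_m$ for all $x\ge0$;
\item[(c)] $\Gamma\asymp\sqrt{\kappa T}\,\|A\|$;
\item[(d)] each of $\omega(n_0)\kappa T/R$, $\ \omega(n_m)\kappa(m+1)$ and $\omega(n_m)T/n_m$ is $\lesssim\Gamma$.
\end{itemize}
\end{lemma}

\subsection{Lower bound}
We extend the construction of Section~\ref{sec:delay} in two ways. We superpose many block lengths built from the same Gaussians, so that they all favor the same expert. This produces the inner sum in $\Gamma$. We also use $m+1$ phases with doubling stakes, so that gains from earlier phases do not excuse the learner from later ones. This produces the outer sum.

\begin{theorem}\label{thm:lb}
For every modulus $\omega$ and every blind learner with primary regret $R$, there is an $\omega$-bounded loss sequence on which $\reg2_c\gtrsim\sigma\,\Gamma(\omega,R)$.
\end{theorem}
\begin{proof}
Take consecutive phases $P_0,\dots,P_m$ of lengths
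\[
T_i=\Big\lfloor\frac T2\Big(\frac{A_i^2}{\|A\|^2}+\frac1{m+1}\Big)\Big\rfloor .
\]
The lengths sum to at most $T$. Rounding loses at most a factor of two, so $T_i\ge4\kappa n_m$ and $T_i\ge TA_i^2/(4\|A\|^2)$. Define
\[
X^i=\sum_{j=i}^m\beta_jX^{P_i,n_j},\qquad Z^i=\sum_{j=i}^m\beta_jZ^{P_i,n_j},\qquad \eta_i=\frac{\sqrt{n_i}}{A_0}=2^i\eta_0,
\]
\[
\loss1_{t,h}=\frac12\Big(1-\sum_i\eta_iX^i_{t,h}\Big),\qquad
\loss2_{t,h}=c+\frac\sigma2\sum_i\big(X^i_{t,h}-Z^i_{t,h}\big).
\]

We first check that these losses are admissible. In each round at most one phase contributes. We have $|X^i_{t,h}|\le\sum_{j\ge i}\beta_j\le1/\eta_i$ and $\sum_j\beta_j\le1$, so both losses lie in $[0,1]$. For fixed $j$, the sequence $\sum_{i\le j}(X^{P_i,n_j}-Z^{P_i,n_j})$ has entries in $[-2,2]$ and prefix sums in $[-2n_j,2n_j]$, since completed phases sum to zero. An expert's excess on an interval $J$ is therefore at most $2\sigma\sum_j\beta_j\min(|J|,n_j)\le\omega(|J|)$.

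Let $g_i=\E\sum_t\langle p_t,X^i_t\rangle$. The distribution $p_t$ is a function of $(\xi_s)_{s<t}$, so $\E\langle p_t,Z^i_t\rangle=0$ and
\begin{equation}\label{eq:sec}
\E\,\reg2_c=\frac\sigma2\sum_{i=0}^mg_i .
\end{equation}

The learner's regret at the end of each phase $P_k$ is at most $R$, because the adversary could set all later primary losses to $1/2$. Compare with the expert $h_{P_k}$. It is independent of $X^0,\dots,X^{k-1}$, which have mean zero. Taking expectations gives
\[
G_k:=\sum_{i\le k}\eta_ig_i\ge\eta_kM_k-2R,\qquad\text{where } M_k:=\E\sum_tX^k_{t,h_{P_k}} .
\]
By Lemma~\ref{lem:gadget}(c),
\[
M_k\ge\frac1{40}\sqrt{\kappa T_k}\,A_k\ge\frac{\sqrt{\kappa T}}{80}\cdot\frac{A_k^2}{\|A\|}.
\]
Let $w_k=1/\eta_k-1/\eta_{k+1}$ for $k<m$, and $w_m=1/\eta_m$. Then $w_k\eta_k\ge1/2$ and $\sum_{k\ge i}w_k=1/\eta_i$. Hence
\[
\sum_ig_i=\sum_kw_kG_k\ge\frac12\sum_kM_k-\frac{2RA_0}{\sqrt{n_0}}
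\ge\frac{\sqrt{\kappa T}\,\|A\|}{160}-\frac{\sqrt{\kappa T}\,A_0}{320}\ge\frac{\sqrt{\kappa T}\,\|A\|}{320}.
\]
By Eq.~\eqref{eq:sec} and Lemma~\ref{lem:mod}(c), some realization has the claimed secondary regret.
\end{proof}

\subsection{Algorithm}
Exponential weights plays $p_h=e^{\theta_h}/K$, where the score $\theta_h$ solves $\lambda\theta_h=\mu-L_{t,h}$, the number $\mu$ normalizes, and $\lambda$ is the inverse learning rate. Algorithm~\ref{alg} replaces $\lambda\theta_h$ by a weighted sum of \emph{sliders}. Slider $k$ is confined to $[\theta_h,\theta_h+\eps_k]$ and moves only when an end of that interval pushes it. Slider $0$ is the score itself. The movement of slider $k$ yields negative regret in proportion to $\lambda_k\eps_k$, and this pays for an increase in its weight $\lambda_k$.

\begin{algorithm}[ht]
\caption{Exponential weights with hysteresis}\label{alg}
\begin{algorithmic}[1]
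\STATE \textbf{Input:} $T$, $K$ and $R$.
\STATE Let $\bar k=\lfloor\log_2(T/R)\rfloor$ and $\eps_0=0$. For $1\le k\le\bar k$, let $\eps_k=2^kR/T$ and $\lambda_{1,k}=\frac{R}{16\kappa k(k+1)}$.
\STATE Set $\theta_{1,h}=y_{1,k,h}=0$ for all $h$ and $0\le k\le\bar k$.
\STATE Throughout, write $\lambda_{t,0}=\sum_{k\ge1}\lambda_{t,k}$, $\ p_{t,h}=e^{\theta_{t,h}}/K$ and $q_{t,k,h}=e^{y_{t,k,h}-\eps_k}/K$.
\FOR{$t=1,\dots,T$}
\STATE Select an expert from $p_t$ and observe $\loss1_t$.
\STATE\label{line:solve} Find $\mu_t\in\mathbb R$ and $\theta_{t+1}\in\mathbb R^K$ such that $\sum_he^{\theta_{t+1,h}}=K$ and
\[
\textstyle\sum_{k=0}^{\bar k}\lambda_{t,k}\,y_{t+1,k,h}=\mu_t-L_{t,h}\quad\text{for all }h,
\]
where $y_{t+1,k,h}$ is the point of $[\theta_{t+1,h},\,\theta_{t+1,h}+\eps_k]$ nearest to $y_{t,k,h}$.
\STATE For $k\ge1$, let $d_{t,k}=\sum_h(q_{t+1,k,h}-q_{t,k,h})_+$ and $\lambda_{t+1,k}=\lambda_{t,k}\big(1+\frac{\eps_kd_{t,k}}{16\kappa}\big)$.
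\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{line:solve} has a unique solution. The left side of the displayed equation is a continuous piecewise linear function of $\theta_{t+1,h}$ with slope at least $\lambda_{t,0}$. So each score is a continuous increasing bijective function of $\mu_t$, and the normalization determines $\mu_t$. The algorithm stores $O(K\log T)$ numbers and solves one monotone scalar equation per round.

\begin{theorem}\label{thm:ub}
Algorithm~\ref{alg} is blind and has primary regret $R$. For every $c$, every modulus $\omega$ and every $\omega$-bounded loss sequence, it satisfies $\reg2_c\lesssim\Gamma(\omega,R)$.
\end{theorem}

\paragraph{Sketch of the proof}
Let $\Lambda_t=\sum_{k\ge0}\lambda_{t,k}$. We show that $\reg1\le R-\kappa\Lambda_{T+1}$. Regret cannot be below $-T$, so the weights cannot grow too much, and this bounds the total movement of every $q_{t,k}$. The vector $q_{t,k}$ lies below $p_t$ and within $\ell_1$-distance $\eps_k$ of it. For the modulus $\omega_B$, the secondary regret is at most $B$ times the upward movement of such a minorant plus its total distance from $p_t$. We choose the best minorant for each scale $n_j$ and each stage of the growth of $\Lambda_t$. The complete proof is in Appendix~\ref{app:ub}.

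\section{Results for specific moduli}
\begin{corollary}\label{cor}
Fix $c,\alpha\in(0,1)$ and let $\ln K=T^{o(1)}$. Then the optimal worst-case rates for blind learners are those of Table~\ref{tab}, up to factors that depend only on $c$ and $\alpha$.
\end{corollary}
\begin{proof}
For $\omega_B$, the terms $\omega(n_j)/\sqrt{n_j}=\min(\sqrt{n_j},B/\sqrt{n_j})$ decay geometrically on both sides of $n_j\approx B$. With Eq.~\eqref{eq:scales}, this gives
\[
\Gamma(\omega_B,R)\asymp
\begin{cases}
\kappa BT/R & \text{if } B\le n_0,\\
\sqrt{\kappa BT\ln(eB/n_0)} & \text{if } n_0\le B\le n_m .
\end{cases}
\]
For $\omega(x)=x^\alpha$, the $i$-th inner sum is of order $n_i^{\alpha-1/2}$ if $\alpha<1/2$, equals $m-i+1$ if $\alpha=1/2$, and is of order $n_m^{\alpha-1/2}$ if $\alpha>1/2$. So $\Gamma$ is respectively of order
\[
\sqrt{\kappa T}\,n_0^{\alpha-1/2},\qquad \sqrt{\kappa T}\,\ln^{3/2}(T/R),\qquad T^\alpha\big(\kappa\ln(T/R)\big)^{1-\alpha}.
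\]
At $R=8\sqrt{\kappa T}$ the scale $n_0$ is a constant. Theorems~\ref{thm:lb} and~\ref{thm:ub} then give the middle column, as well as the upper bounds in the last three rows of the right column. For the first row of the right column, use Theorem~\ref{thm:delay}, and Theorem~\ref{thm:ub} with $R=\sqrt{\kappa T^{1+\alpha}}$. For the remaining lower bounds, Theorem~\ref{thm:lb} shows that the worst case of $\max(\reg1,\reg2_c)$ is $\gtrsim\min(R,\sigma\Gamma(\omega,R))$ for every $R$ in our range. Take $R=8\sqrt{\kappa T}$ if $\alpha<1/2$, and $R=T^{(1+\alpha)/2}$ otherwise.
\end{proof}

The classical algorithms do not attain these rates. Call a blind learner \emph{cumulative} if there is an epoch length $E$ such that $p_t$ depends only on $t$ and $L_s$, where $s=E\lfloor(t-1)/E\rfloor$. This class contains exponential weights with any fixed schedule of learning rates, Follow the Lazy Leader \citep{kv}, Shrinking Dartboard \citep{gvw}, and the versions with epochs used by \citet{bs}.

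\begin{theorem}\label{thm:cum}
For every modulus $\omega$ and every cumulative learner with primary regret $R$, there is an $\omega$-bounded loss sequence on which $\reg2_c\ge\sigma T\omega(R)/(96R)$.
\end{theorem}
\begin{proof}
In its first epoch the learner does not react to the losses, so it can be forced to have regret $\min(E,T)/2$. Hence $E\le2R$, and $E$ has a multiple $n\in[4R,6R]$. Use $\lfloor T/(4n)\rfloor\ge T/(48R)$ cycles, each made of four quarters of length $n$. In the four quarters, expert~$1$ has primary losses $0,1,1,0$ and all other experts have $1,0,0,1$. Leftover rounds have primary loss $1/2$.

At the start of a first or third quarter, the cumulative losses are the same as if all earlier losses had been $1/2$. The learner therefore plays this quarter as it would if all losses outside it were $1/2$. Its regret bound on that sequence gives $\sum_tp_{t,1}\ge n-R$ over each first quarter, and $\sum_tp_{t,1}\le R$ over each third quarter.

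Give expert~$1$ secondary loss $c+\sigma\omega(n)/n$ in first quarters and $c-\sigma\omega(n)/n$ in third quarters. Let all other secondary losses be $c$. The excess on an interval $J$ is at most $\min(|J|,n)\,\omega(n)/n\le\omega(|J|)$. Each cycle adds at least $\sigma(n-2R)\omega(n)/n\ge\sigma\omega(R)/2$ to $\reg2_c$.
\end{proof}

For $\omega(x)=x^\alpha$, taking $R=T^{1/(2-\alpha)}$ shows that cumulative learners have $\max(\reg1,\reg2_c)=\Omega(T^{1/(2-\alpha)})$ in the worst case. For $\omega_B$ with $B\ge R$, their secondary regret is linear in $T$.

\section{Discussion}
We have determined, up to a constant factor, the best secondary guarantee available to a learner that sees only the primary loss. Under the assumption of \citet{bs}, limiting switches is optimal for the larger of the two regrets. The known switching-limited algorithms stop being optimal once we ask for polynomially smaller primary regret, or let the allowed excess grow as a power of the interval length.

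Our lower bounds do not apply to a learner that sees the secondary loss immediately, and the results of \citet{br26} indicate that such a learner can do much better. For delays shorter than $T^\alpha$ we have not proved an upper bound matching Theorem~\ref{thm:delay}. We also leave open the optimal rate for a general modulus when the primary loss is seen only through bandit feedback.

\section*{Broader Impact}
Theorem~\ref{thm:ub} protects affected people without collecting data on their losses or group membership. The protection holds only if every expert is $\omega$-bounded, which a blind learner cannot check. It therefore does not remove the need to audit the experts.

\appendix
\section{Proofs of Lemmas~\ref{lem:gadget} and~\ref{lem:mod}}\label{app:lem}
\begin{proof}[Proof of Lemma~\ref{lem:gadget}(c)]
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $N=|P|$, $V_h=N^{-1/2}\sum_{t\in P}\xi_{t,h}$ and $\tau=\sqrt{n/(N-n)}$. Since $\kappa n\le N$, we have $\tau\sqrt{\ln K}\le1$.

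Given $V$, a block sum of expert $h$ is Gaussian with mean $nV_h/\sqrt N$ and variance $n(N-n)/N$. Its sign therefore has conditional mean $2\Phi(\tau V_h)-1$. The sign of a block sum of $h_P$ has mean
\[
\gamma=\E\big[2\Phi(\tau\max_hV_h)-1\big]=\int_0^\infty2\tau\phi(\tau z)\,F(\Phi(-z))\,dz,\qquad F(u)=1-(1-u)^K-u^K .
\]
On $[0,1/2]$, the function $F$ is nondecreasing and satisfies $F(u)\ge Ku(1-u)^{K-1}\ge0$. For $0\le z\le\sqrt{\ln K}$, the standard bound $\Phi(-z)\ge e^{-z^2}/4$ gives $F(\Phi(-z))\ge F(\frac1{4K})\ge\frac3{16}$. Using $\ln K\ge0.4\kappa$,
\[
\gamma\ge2\phi(1)\cdot\tfrac3{16}\,\tau\sqrt{\ln K}\ge\tfrac1{20}\sqrt{\kappa n/N}.
\]
Finally, $N\ge6n$ implies $(b-2)n\ge N-3n\ge N/2$. So $\E\sum_tX_{t,h_P}=(b-2)n\gamma\ge\frac1{40}\sqrt{\kappa nN}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
(a) Concavity and monotonicity give $\bar\omega\le\omega$. The initial slope of $\bar\omega$ is $\sum_j\beta_j=\omega(n_0)/n_0\le\omega(1)\le1$, and its final value is $\sum_j\beta_jn_j=\omega(n_m)$.

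(b) The first term covers $x\le n_0$ and the last covers $x\ge n_m$. If $n_j\le x\le n_{j+1}$ with $j<m$, then $\omega(x)\le\omega(4n_j)\le4\omega(n_j)\le4\bar\omega(x)$.

(c) From $\omega(n_j)=\bar\omega(n_j)$ we get $\omega(n_j)/\sqrt{n_j}=\sum_k2^{-|j-k|}\beta_k\sqrt{n_k}$. Set $A_i=A_0$ for $i<0$ and $A_i=0$ for $i>m$. Then
\[
A_i\le\sum_{j=i}^m\frac{\omega(n_j)}{\sqrt{n_j}}\le\sum_{d\in\mathbb Z}2^{-|d|}A_{i+d}.
\]
The vector $(A_{i+d})_{i=0}^m$ has Euclidean norm at most $\sqrt{1+|d|}\,\|A\|$. The triangle inequality gives the claim.

(d) Keeping only the term $i=j=0$ gives $\Gamma\ge\omega(n_0)\sqrt{\kappa T/n_0}$. Keeping only the terms with $j=m$ gives $\Gamma\ge\omega(n_m)\sqrt{\kappa T(m+1)/n_m}$. Now apply Eq.~\eqref{eq:scales}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
Set $\lambda_{0,k}=\lambda_{1,k}$ and $\mu_0=0$, so that the equation in line~\ref{line:solve} also holds for $t=0$. Let
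\[
\Lambda_t=\sum_{k\ge0}\lambda_{t,k}=2\lambda_{t,0},\qquad \Delta_{t,k}=\lambda_{t,k}-\lambda_{t-1,k},\qquad \Delta_t=\Lambda_t-\Lambda_{t-1}.
\]
Since $\eps_k\le1$, the definitions give
\[
\theta_{t,h}\le y_{t,k,h}\le\kappa,\qquad e^{-\eps_k}p_{t,h}\le q_{t,k,h}\le p_{t,h},\qquad \lambda_{t-1,k}\le\lambda_{t,k}\le2\lambda_{t-1,k}.
\]
Also $R/(16\kappa)\le\Lambda_1\le R/(8\kappa)$. In particular $\Lambda_1\ge4$, because $R^2\ge64\kappa T\ge64\kappa R$. Subtracting the equations of line~\ref{line:solve} for $t$ and $t-1$ yields
\begin{equation}\label{eq:diff}
\mu_t-\mu_{t-1}-\loss1_{t,h}=\sum_k\lambda_{t-1,k}(y_{t+1,k,h}-y_{t,k,h})+\sum_k\Delta_{t,k}\,y_{t+1,k,h}.
\end{equation}

\paragraph{Step 1: stability.}
Let $v_t=\frac12\|p_{t+1}-p_t\|_1$. We claim that
\begin{equation}\label{eq:stab}
v_t\le\frac{2(1+2\kappa\Delta_t)}{\Lambda_{t-1}} .
\end{equation}
The displacement of each slider lies between $0$ and $\theta_{t+1,h}-\theta_{t,h}$, and equals the latter for $k=0$. So the first sum in Eq.~\eqref{eq:diff} is $\rho_h(\theta_{t+1,h}-\theta_{t,h})$ for some $\rho_h\in[\Lambda_{t-1}/2,\Lambda_{t-1}]$. With $\nu=\mu_t-\mu_{t-1}$, it follows that
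\[
\nu\ge\rho_h(\theta_{t+1,h}-\theta_{t,h})+\Delta_t\theta_{t+1,h}.
\]
Multiply by $p_{t+1,h}/\rho_h$ and sum over $h$. Since $xe^x\ge-1/e$, we have $p_{t+1,h}\theta_{t+1,h}\ge-1/(eK)$, and so
\[
\nu\sum_h\frac{p_{t+1,h}}{\rho_h}\ge\mathrm{KL}(p_{t+1}\|p_t)-\frac{2\Delta_t}{e\Lambda_{t-1}}\ge-\frac{\Delta_t}{\Lambda_{t-1}} .
\]
The sum on the left is at least $1/\Lambda_{t-1}$, which implies $\nu\ge-\Delta_t$. Returning to Eq.~\eqref{eq:diff},
\[
\rho_h(\theta_{t+1,h}-\theta_{t,h})\ge\nu-1-\kappa\Delta_t\ge-(1+2\kappa\Delta_t).
\]
Thus no score drops by more than the right side of Eq.~\eqref{eq:stab}. The claim follows from $v_t=\sum_h(p_{t,h}-p_{t+1,h})_+$ and $e^{-x}\ge1-x$.

\paragraph{Step 2: primary regret.}
Fix $t,k,h$, drop the indices, and let primes denote time $t+1$. We claim that
\begin{equation}\label{eq:slider}
p'(y'-y)\ge(q'-q)+\eps_k(q'-q)_+ .
\end{equation}
Convexity of the exponential gives $q'(y'-y)\ge q'-q$. If $y'<y$, the slider was pushed by the upper end of its interval, so $y'=\theta'+\eps_k$ and $p'=q'$. If $y'>y$, then $y'=\theta'$ and $p'=e^{\eps_k}q'\ge(1+\eps_k)q'$. Both cases give Eq.~\eqref{eq:slider}, and the case $y'=y$ is trivial.

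Average Eq.~\eqref{eq:diff} under $p_{t+1}$. The last sum contributes a nonnegative amount, because $\langle p_{t+1},y_{t+1,k}\rangle\ge\langle p_{t+1},\theta_{t+1}\rangle=\mathrm{KL}(p_{t+1}\|p_1)$. Therefore
\[
\mu_t-\mu_{t-1}-\langle p_{t+1},\loss1_t\rangle\ge\sum_{k\ge0}\lambda_{t-1,k}\big(\|q_{t+1,k}\|_1-\|q_{t,k}\|_1\big)+\sum_{k\ge1}\lambda_{t-1,k}\eps_kd_{t,k}.
\]
By the weight update, the last sum is at least $8\kappa\sum_{k\ge1}\Delta_{t+1,k}=4\kappa\Delta_{t+1}$. Now sum over $t\in[T]$. The weights are nondecreasing and $\|q_{t,k}\|_1\in[0,1]$, so by summation by parts the first sums total at least $-\Lambda_{T+1}$. Line~\ref{line:solve} gives $\mu_T\le L_{T,h}+\kappa\Lambda_{T+1}$ for every $h$. Hence
\[
\sum_t\langle p_{t+1},\loss1_t\rangle-\min_hL_{T,h}\le2\kappa\Lambda_{T+1}-4\kappa(\Lambda_{T+1}-\Lambda_1).
\]
Replacing $p_{t+1}$ by $p_t$ costs at most $\sum_tv_t\le2T/\Lambda_1+\kappa\Lambda_{T+1}$, by Eq.~\eqref{eq:stab} and $\Lambda_1\ge4$. We conclude that
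\begin{equation}\label{eq:reg}
\reg1\le\frac{2T}{\Lambda_1}+4\kappa\Lambda_1-\kappa\Lambda_{T+1}\le\frac{32\kappa T}R+\frac R2-\kappa\Lambda_{T+1}\le R-\kappa\Lambda_{T+1}.
\end{equation}

\paragraph{Step 3: movement.}
Let $u_t=\ln(\Lambda_t/\Lambda_1)$. Since $\reg1\ge-T$, Eq.~\eqref{eq:reg} gives $\kappa\Lambda_{T+1}\le2T$. So $u_T\le\ln(32T/R)\lesssim m+1$. Using $x\le2\ln(1+x)$ on $[0,1]$, Eq.~\eqref{eq:stab} gives, for every $t\in[T]$,
\begin{equation}\label{eq:movep}
1+\sum_{s=t}^Tv_s\le1+\frac{4T}{\Lambda_t}+8\kappa u_T\lesssim\frac{\kappa T}R\,e^{-u_t}+\kappa(m+1).
\end{equation}
For $k\ge1$ we have $\lambda_{t,k}\le\Lambda_t/2$ and $\lambda_{1,k}\ge\Lambda_1/(2k(k+1))$. The weight update then gives
\begin{equation}\label{eq:moveq}
\sum_{s<t}d_{s,k}\le\frac{32\kappa}{\eps_k}\ln\frac{\lambda_{t,k}}{\lambda_{1,k}}\le\frac{32\kappa}{\eps_k}\big(u_t+2\ln(k+1)\big).
\end{equation}

\paragraph{Step 4: from movement to secondary regret.}
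For $a\in[0,1]$, let $\mathcal J_h(a)$ be the set of maximal intervals of $[T]$ on which $p_{t,h}>a$. Define
\[
W(\psi)=\sum_h\int_0^1\sum_{J\in\mathcal J_h(a)}\psi(|J|)\,da .
\]
Writing $p_{t,h}=\int_0^1\mathbf 1\{p_{t,h}>a\}\,da$ and applying the assumption to each $J$ gives $\reg2_c\le W(\omega)$. The functional $W$ is linear and monotone, and it equals $T$ at $\psi(x)=x$. Since $\omega_1(x)=1$ for $x\ge1$, Lemma~\ref{lem:mod}(b) yields
\begin{equation}\label{eq:split}
\reg2_c\le\omega(n_0)\,W(\omega_1)+4\sum_j\beta_jW(\omega_{n_j})+\frac{\omega(n_m)T}{n_m}.
\end{equation}
For any vectors $f_t$ with $0\le f_t\le p_t$ and $f_0=0$, we have
\begin{equation}\label{eq:minor}
W(\omega_B)\le\sum_{t=1}^T\Big(B\,\|(f_t-f_{t-1})_+\|_1+\|p_t-f_t\|_1\Big).
\end{equation}
To see this, take $J\in\mathcal J_h(a)$. If $f_{t,h}>a$ somewhere in $J$, the first such round has $f_{t-1,h}\le a<f_{t,h}$, and we charge $B$ to that round. Otherwise every round of $J$ has $f_{t,h}\le a<p_{t,h}$, and we charge $1$ to each. Integrating over $a$ and summing over $h$ proves Eq.~\eqref{eq:minor}.

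Taking $f=p$ and using Eq.~\eqref{eq:movep} gives $W(\omega_1)\lesssim\kappa T/R+\kappa(m+1)$. By Lemma~\ref{lem:mod}(d), the first and last terms of Eq.~\eqref{eq:split} are $\lesssim\Gamma$.

\paragraph{Step 5: one scale.}
For $r\ge0$, define stage $r$ as the interval $S_r=\{t\in[T]:4^r\le1+u_t<4^{r+1}\}$. Let $N_r=|S_r|+4^{-r}T$, so that $N_r\le2T$ and $\sum_rN_r\le3T$. Fix $j\in\{0,\dots,m\}$. We apply Eq.~\eqref{eq:minor} with $B=n_j$ and choose $f$ stage by stage.

Consider a stage with $4^r\le j+1$, and let $\eps=2^r\sqrt{\kappa n_j/N_r}$. Note that $\eps\ge\sqrt{\kappa n_0/(2T)}\ge\eps_1$. If $\eps>1$, set $f_t=0$ on $S_r$, so that the stage contributes $|S_r|\le\eps N_r$. Otherwise there is $1\le k\le\bar k$ with $\eps/2<\eps_k\le\eps$, and we set $f_t=q_{t,k}$ on $S_r$. In this case
\[
2^k\le\frac{\eps T}R\le\frac{4^r\sqrt{\kappa n_jT}}R\lesssim(j+1)2^j,
\]
so $\ln(k+1)\lesssim\ln(j+2)$. We have $\|p_t-f_t\|_1\le\eps$. The upward movement of $f$ is at most $1$ in the first round of the stage, and Eq.~\eqref{eq:moveq} with $u_t<4^{r+1}$ bounds the rest. In both cases the stage contributes at most a constant times
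\[
\eps N_r+\frac{\kappa n_j}\eps\big(4^r+\ln(j+2)\big)=\sqrt{\kappa n_jN_r}\,\big(2^{r+1}+2^{-r}\ln(j+2)\big).
\]

The stages with $4^r>j+1$ form a final interval on which $u_t>j$. There we set $f_t=p_t$. By Eqs.~\eqref{eq:movep} and~\eqref{eq:scales}, this interval contributes at most a constant times
\[
n_j\Big(\frac{\kappa T}{2^jR}+\kappa(m+1)\Big)\lesssim\sqrt{\kappa n_jT}+\kappa(m+1)n_j .
\]
Adding the contributions,
\begin{equation}\label{eq:one}
W(\omega_{n_j})\lesssim\sqrt{\kappa n_j}\sum_{r:\,4^r\le j+1}2^r\sqrt{N_r}+\sqrt{\kappa n_jT}\,\ln(j+2)+\kappa(m+1)n_j .
\end{equation}

\paragraph{Step 6: all scales.}
Multiply Eq.~\eqref{eq:one} by $\beta_j$ and sum over $j$. By the Cauchy--Schwarz inequality, the first terms total
\[
\sqrt\kappa\sum_{r:\,4^r\le m+1}2^r\sqrt{N_r}\,A_{4^r-1}\le\sqrt{3\kappa T}\,\Big(\sum_{r:\,4^r\le m+1}4^rA_{4^r-1}^2\Big)^{1/2}\le2\sqrt{\kappa T}\,\|A\|.
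\]
The last step uses that $A_i$ is nonincreasing, which gives $4^rA^2_{4^r-1}\le\frac43\sum_{4^{r-1}\le i<4^r}A_i^2$ for $r\ge1$. Since $\ln(j+2)\le\sum_{i=0}^j\frac1{i+1}$, the second terms total at most
\[
\sqrt{\kappa T}\sum_{i=0}^m\frac{A_i}{i+1}\le2\sqrt{\kappa T}\,\|A\|.
\]
By Lemma~\ref{lem:mod}(a), the third terms total $\kappa(m+1)\omega(n_m)$. All three totals are $\lesssim\Gamma$ by Lemma~\ref{lem:mod}(c) and (d). Eq.~\eqref{eq:split} now gives $\reg2_c\lesssim\Gamma(\omega,R)$, which together with Eq.~\eqref{eq:reg} proves the theorem. \qed

\end{document}
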